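# Quantized Gradient Methods with Public Gradient-Compute Points: The Exact Rate–Convergence Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server wants to minimize a smooth, strongly convex function on $\mathbb R^n$ with condition number $\kappa$. In each iteration, a worker evaluates one gradient and sends the server $nR$ bits. Lin, Kostina and Hassibi showed that a finite rate $R$ can preserve the unquantized speed of convergence. Their worker computes gradients at points that the server does not know.

We find the fundamental limit when the gradient-compute points are *public*, that is, known to the server, as they are in direct quantization and in standard error feedback. As $n\to\infty$, the best contraction factor of any deterministic algorithm of this kind tends to
$$1-\frac{2(1-d)}{\sqrt{d^2+4(1+d)\kappa}-d},\qquad d=2^{-R}.$$
The converse allows arbitrary encoders and decoders with unlimited memory. An explicit momentum method with a new error feedback rule attains it. At every finite rate, public points are strictly worse than private ones. Even at the most economical rate, each bit of accuracy costs $(\sqrt{8\kappa+1}-1)/2$ transmitted bits per dimension, against one bit with private points. The same formula gives the optimal linear rate of single-worker span methods with contractive compressors.

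**Index Terms:** quantized gradient descent, error feedback, triple momentum method, oracle complexity, converse, linear convergence.

## I. Introduction

### A. Motivation and related work

Communication is often the scarce resource in distributed optimization, and many methods compress what the worker sends. Some quantize the gradient itself. Others add back past quantization errors [2], [3], or quantize the change in the gradient [4], [5]. In all of these, the gradient is computed at a point that the server knows. This is unavoidable when the gradient is a measured response to the server's decision, such as the demand at a posted price.

Lin, Kostina and Hassibi [1] departed from this pattern. Their differentially quantized gradient descent (DQ-GD) computes gradients along the unquantized trajectory, which only the worker can reconstruct. Put $\sigma_{\rm GD}=\frac{\kappa-1}{\kappa+1}$. As $n\to\infty$, their bounds on the contraction factors of DQ-GD and of naively quantized gradient descent (NQ-GD) become, respectively,
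$$\max\{\sigma_{\rm GD},2^{-R}\}\qquad\text{and}\qquad \sigma_{\rm GD}+\tfrac{2\kappa}{\kappa+1}2^{-R}.\tag{1}$$
They attribute the gain to the choice of gradient-compute point, and they leave open how much error feedback at the server's iterate can achieve. Their converses do not distinguish the two kinds of points.

Later work gives sharp results for particular methods and order-wise results for classes of methods. Berg Thomsen, Taylor and Dieuleveut [6], [7] give tight Lyapunov analyses of two unaccelerated error feedback schemes under contractive compression. With one worker, they find both to be worse than compressing the gradient directly. Accelerated methods with compression appear in [8], [9]. He et al. [8] also prove lower bounds that their method matches up to logarithmic factors. Those bounds concern zero-respecting algorithms with at least two workers and adversarially chosen compressors, so they do not limit a well-designed code.

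Converses that count bits are known for stochastic oracles [10], [11] and for sums of functions held by different parties [12], [13]. They do not determine how the linear rate depends on $\kappa$ and $R$. Without quantization, the optimal contraction factor in high dimension is $\sigma_{\rm TM}=1-1/\sqrt\kappa$. The triple momentum (TM) method attains it [14], and the converse is due to Drori and Taylor [15].

### B. Contributions

Let $\sigma_{\rm pub}(n,R)$ be the best worst-case contraction factor among deterministic algorithms that compute gradients at public points (Definition III.1). We prove that for all $\kappa>1$ and $R>0$,
$$\lim_{n\to\infty}\sigma_{\rm pub}(n,R)=\sigma_\star(\kappa,2^{-R}),\tag{2}$$
where
$$\sigma_\star(\kappa,d)\triangleq 1-\frac{2(1-d)}{\sqrt{d^2+4(1+d)\kappa}-d}.\tag{3}$$
The order of limits is that of [1]: the number of iterations tends to infinity first, in a fixed dimension. We also determine the minimax error after $T\le\sqrt n$ iterations, up to a factor that depends only on $\kappa$ and $R$.

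Result (2) has three consequences.

1. *Private points are necessary for lossless quantization.* At every finite rate, $\sigma_\star>\max\{\sigma_{\rm TM},2^{-R}\}$. No form of error feedback at public points has the phase transition found in [1] at the optimal unquantized factor. For $R\le\log_2(1/\sigma_{\rm GD})$, even the unaccelerated DQ-GD beats every public-point algorithm.
2. *The cost grows with the condition number.* Public points multiply the least number of bits needed for a given accuracy by $(\sqrt{8\kappa+1}-1)/2$.
3. *Acceleration survives at every rate.* For large $\kappa$, we have $1-\sigma_\star\sim(1-d)/\sqrt{(1+d)\kappa}$. By comparison, the NQ-GD bound in (1) guarantees convergence only for $R>\log_2\kappa$.

The converse in [1] applies a volume argument to the minimizer. We apply one to a single hidden direction $b$, and we construct an objective on which the server must learn $b$ far more accurately than it learns the minimizer.

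Section II presents the algorithm, Section III its convergence, and Section IV the converses. Section V treats contractive compressors. Full proofs are in the appendices.

## II. A Quantized Momentum Method with Public Points

### A. Parameters

For $\kappa>1$ and $d\in[0,1]$, let $s\in(0,1)$ be the unique solution of
$$\kappa(1-s)^2=1+sd.\tag{4}$$
Put
$$\Gamma\triangleq\kappa(1-s)=\frac{1+sd}{1-s}>1,\qquad \sigma\triangleq\frac{s+d}{1+sd}.\tag{5}$$
Then $\Gamma^2+d\Gamma=(1+d)\kappa$ and $1-\sigma=(1-d)/\Gamma$, so $\sigma=\sigma_\star(\kappa,d)$. For $0<d<1$, we have $\sigma>d$ because $s>0$, and $\sigma>\sigma_{\rm TM}$ because $\Gamma>\sqrt\kappa$.

The following identities use only the formula for $\sigma$ in (5), and not (4):
$$1-\sigma d=\frac{1-d^2}{1+sd},\qquad \sigma-d=\frac{s(1-d^2)}{1+sd},\qquad 1-\sigma^2=\frac{(1-s^2)(1-d^2)}{(1+sd)^2}.\tag{6}$$
The expression $(s+d)/(1+sd)$ also arises, with $s=\sigma_{\rm GD}$, in the analysis of exact line search along inexact gradient directions [16].

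### B. Quantizers

Rogers [17, Th. 3] proved that there is an absolute constant $c_0$ with the following property. For $n\ge9$ and $0<d<1$, at most $c_0n^{5/2}d^{-n}$ balls of radius $d$ suffice to cover the unit ball of $\mathbb R^n$. Let $\mathsf q$ map each point of the unit ball to a nearest center of such a covering.

Given a dynamic range $r_t$, we quantize a vector with $\|u\|\le r_t$ by the gain–shape rule
$$\mathsf q_t(u)=\frac{jr_t}{n}\,\mathsf q\!\left(\frac{nu}{jr_t}\right),\qquad j=\max\{1,\lceil n\|u\|/r_t\rceil\}.\tag{7}$$
The error is at most $d(\|u\|+r_t/n)$, so
$$\|\mathsf q_t(u)-u\|^2\le d^2\|u\|^2+3d^2r_t^2/n.\tag{8}$$
The quantizer has at most $2^{nR}$ outputs if
$$d=\rho_n2^{-R},\qquad \rho_n\triangleq(c_0n^{7/2})^{1/n}=1+O\!\left(\tfrac{\log n}{n}\right).\tag{9}$$

### C. Public-point triple momentum

Let the objective $f$ be $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. Set
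$$\beta\triangleq\frac{1+s}{2+s+d},\qquad\gamma\triangleq\sigma^2\,\frac{\Gamma-1}{\kappa-1}.$$

> **Algorithm 1: PP-TM.** Initialize $y_0=z_0=w_0=0$. For $t=0,1,2,\ldots$:
>
> *Worker:*
> 1. $g_t=\big(z_t-\nabla f(z_t)/\mu-y_t\big)/\Gamma$
> 2. If $t\ge1$: $\;w_t=\sigma^2(w_{t-1}+g_{t-1}-q_{t-1})-\sigma d\,g_t$
> 3. $u_t=g_t+\beta w_t$
> 4. $q_t=\mathsf q_t(u_t)$
>
> *Server:*
>
> 5. $y_{t+1}=y_t+q_t$
> 6. $z_{t+1}=\sigma^2z_t+(1-\sigma^2)y_{t+1}+\gamma q_t$

The server's estimate is $\hat x_t=z_t$, and the worker keeps its own copy of $y_t$. The vector $g_t$ is the desired change in $y_t$. The memory $w_t$ stores the unsent parts of earlier steps, less a correction for what reappears in the new gradient. When $d=0$ and $q_t=u_t$, the memory stays at zero and the algorithm is the TM method.

## III. Convergence Rate of PP-TM

### A. Definitions

Fix $L>\mu>0$ and $D>0$. Let $\mathcal F_n$ be the class of $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^n$ whose minimizer satisfies $\|x_f^*\|\le D$. We use the standard fact that $f$ is $L$-smooth and $\mu$-strongly convex if and only if both $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex.

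**Definition III.1 (Class $\mathcal A_{\rm pub}$ of public-point algorithms).** At iteration $t=0,1,\ldots$, the server chooses a point $z_t$ and an estimate $\hat x_t$ as functions of the messages $m_0,\ldots,m_{t-1}$. The worker observes $f(z_t)$ and $\nabla f(z_t)$. It then sends a message $m_t$ from an alphabet of size at most $2^{nR}$, chosen as a function of all its observations so far. These maps are deterministic and otherwise arbitrary. They may depend on $n,R,L,\mu,D$ and $t$.

Following [1], we measure convergence by the worst-case contraction factor and define
$$\sigma_{\rm pub}(n,R)\triangleq\inf_{\mathrm A\in\mathcal A_{\rm pub}}\ \sup_{f\in\mathcal F_n}\ \limsup_{T\to\infty}\|\hat x_T-x_f^*\|^{1/T}.\tag{10}$$
Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $\kappa$ and $R$.

### B. Convergence analysis and numerical comparison

**Theorem III.1 (Convergence of PP-TM).** *Let $n\ge9$ and $d=\rho_n2^{-R}<1$. Run Algorithm 1 with the quantizers (7) and the dynamic ranges*
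$$r_t=D\sqrt{\kappa\Big(1+\frac{9}{sd(2+s+d)}\Big)}\ \bar\sigma^{\,t},\qquad\bar\sigma\triangleq\sigma_\star(\kappa,d)\sqrt{1+3/n}.\tag{11}$$
*Then for every $f\in\mathcal F_n$ and every $t$,*
$$\|\hat x_t-x_f^*\|\le C(\kappa,d)\,D\,\bar\sigma^{\,t},\tag{12}$$
*where $C$ is continuous on $(1,\infty)\times(0,1)$. In particular,*
$$\sigma_{\rm pub}(n,R)\le\sigma_\star(\kappa,2^{-R})+O\!\left(\tfrac{\log n}{n}\right).$$

*Proof sketch.* We construct a potential $V_t\ge0$ and a constant $\Lambda>0$ such that, for any vectors $q_t$,
$$V_{t+1}\le\sigma^2\Big[V_t+\Lambda\big(\|q_t-u_t\|^2-d^2\|u_t\|^2\big)\Big].\tag{13}$$
The potential bounds both the optimization error and the quantizer input. By (8), it decays geometrically and the input stays within the dynamic range. See Appendix A. ∎

**Remark III.1 (Private points).** Applying the principle of [1] to the TM method gives the benchmark $\max\{\sigma_{\rm TM},\rho_n2^{-R}\}$. The worker runs TM by itself, obtaining iterates with $\|x_{t+1}-x_t\|\le C\sigma_{\rm TM}^t$. It quantizes $x_{t+1}-\hat x_t$, and the server adds the result to $\hat x_t$. Then $\|\hat x_t-x_t\|\le\epsilon_t$, where $\epsilon_0=0$ and $\epsilon_{t+1}=\rho_n2^{-R}(\epsilon_t+C\sigma_{\rm TM}^t)$.

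Table I evaluates these formulas.

**Table I.** Contraction factors for $\kappa=100$ as $n\to\infty$.

| $R$ | 0.02 | 0.25 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|---|
| NQ-GD bound (public) | >1 | >1 | >1 | >1 | >1 | 0.9879 |
| **Optimum $\sigma_\star$ (public)** | 0.9990 | 0.9879 | 0.9583 | 0.9322 | 0.9088 | 0.9006 |
| DQ-GD (private) | 0.9862 | 0.9802 | 0.9802 | 0.9802 | 0.9802 | 0.9802 |
| Remark III.1 (private) | 0.9862 | 0.9 | 0.9 | 0.9 | 0.9 | 0.9 |

## IV. Converses

### A. Finite number of iterations

**Theorem IV.1 (Nonasymptotic converse).** *Let $T\ge1$ and $n\ge T+2$, and put*
$$R_{n,T}\triangleq\frac{n}{n-T-1}\Big(R+\frac1T\Big).$$
*For every algorithm in $\mathcal A_{\rm pub}$, there is an $f\in\mathcal F_n$ with $f(0)=0$ such that*
$$\operatorname{dist}\big(x_f^*,\ \operatorname{span}\{z_0,\ldots,z_{T-1},\hat x_T\}\big)\ \ge\ \kappa^{-1/4}D\,\sigma_\star(\kappa,2^{-R_{n,T}})^T.\tag{14}$$

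*Proof sketch.* The messages select one of at most $2^{nRT}$ spans. By a volume argument, some vector $b$ in the unit ball is at distance at least $2^{-TR_{n,T}}$ from all of them. We build $f$ as the algorithm runs, so that each gradient is a combination of $b$ and public vectors.

When a new point shrinks the distance from $b$ to the public span by a factor $\delta$, it shrinks the distance from the minimizer only by a factor $\Sigma(\delta)\ge\delta$. The function $\log\Sigma$ is convex in $\log\delta$. Hence the algorithm gains nothing by spending its bits unevenly, and equal factors give $\sigma_\star$. See Appendices B-A to B-C. ∎

For $T\le\sqrt n$, both $T(R_{n,T}-R)$ and $T\log\rho_n$ are bounded. So (12) and (14) show that, for large $n$, the minimax error after $T\le\sqrt n$ iterations is $\Theta\big(D\,\sigma_\star(\kappa,2^{-R})^T\big)$.

### B. Fixed dimension

Theorem IV.1 does not by itself bound (10), because the public points can span $\mathbb R^n$ after $n$ iterations. The next result covers an unlimited number of iterations.

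**Theorem IV.2 (Converse within class $\mathcal A_{\rm pub}$).** *For all $\kappa>1$ and $R>0$,*
$$\sigma_{\rm pub}(n,R)\ge\sigma_\star(\kappa,2^{-R})-O(n^{-1/3}).$$

*Proof sketch.* Divide time into blocks of about $n^{2/3}$ iterations. After each block, a ball around the minimizer is still unvisited. We insert a new hard instance in that ball, using a little slack in $L$ and $\mu$ to join it to the old one. See Appendix B-D. ∎

Theorems III.1 and IV.2 together prove (2).

### C. Total number of bits

An algorithm with rate $R$ and contraction factor $\sigma$ spends $R/\log_2(1/\sigma)$ bits per dimension to halve its error. With private points and $n\to\infty$, the least possible value of this ratio is $1$, by (1) and the volume converse of [1].

**Corollary IV.1 (Cost of one bit of accuracy).**
$$\inf_{R>0}\ \lim_{n\to\infty}\frac{R}{\log_2\big(1/\sigma_{\rm pub}(n,R)\big)}=B_\kappa\triangleq\frac{\sqrt{8\kappa+1}-1}{2}.$$

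*Proof.* Let $d=2^{-R}$. By (5), $\frac{1-\sigma}{1+\sigma}=\frac{1-s}{1+s}\cdot\frac{1-d}{1+d}$, which reads
$$\tanh\Big(\frac12\ln\frac1\sigma\Big)=\frac{1-s}{1+s}\tanh\Big(\frac{R\ln2}{2}\Big).$$
By (4), $s$ decreases in $d$. At $d=1$, the ratio $B=\frac{1+s}{1-s}$ satisfies $B(B+1)=2\kappa$, so it equals $B_\kappa$. Hence $\frac{1-s}{1+s}\le1/B_\kappa$ for every $d$. Concavity of $\tanh$ on $[0,\infty)$ now gives $\log_2(1/\sigma)\le R/B_\kappa$. The ratio of the two sides tends to $1$ as $R\to0$. ∎

## V. Contractive Compressors

Much of the literature replaces the bit constraint by a possibly random compressor $\mathsf C$ that satisfies
$$\mathbb E\|\mathsf C(u)-u\|^2\le d^2\|u\|^2\quad\text{for all }u.\tag{15}$$
We call a deterministic method a *span method* if it works as follows. The worker forms $u_t$ as an arbitrary function of its observations at $z_0,\ldots,z_t$ and sends $q_t=\mathsf C(u_t)$. The points $z_t$ and $\hat x_t$ lie in $\operatorname{span}\{q_0,\ldots,q_{t-1}\}$, with coefficients that may depend on all earlier observations.

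**Theorem V.1 (Optimal rate under contractive compression).** *Let $0<d<1$.*

*(a) With any compressor satisfying (15), used with fresh randomness at each call, Algorithm 1 is a span method and achieves*
$$\mathbb E\|\hat x_t-x_f^*\|^2\le C(\kappa,d)^2D^2\,\sigma_\star(\kappa,d)^{2t}\quad\text{for all }f\in\mathcal F_n.$$

*(b) For every $n\ge9$, there is a deterministic compressor satisfying (15) for which the conclusion of Theorem IV.1, with $R=\log_2(\rho_n/d)$, holds for every span method and every $1\le T\le n-2$.*

*Proof.* Part (a) is proved at the end of Appendix A. For (b), take $\mathsf C(u)=\|u\|\,\mathsf q(u/\|u\|)$ and $\mathsf C(0)=0$. Each output is a multiple of one of at most $2^{nR}$ fixed vectors. This gives property (P) of Appendix B, which is all that the proof of Theorem IV.1 uses. ∎

In (b), $2^{-R_{n,T}}\to d$ when $T\to\infty$ and $T/n\to0$. Thus $\sigma_\star(\kappa,d)$ is the best dimension-free linear rate that any span method can guarantee from (15).

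## VI. Conclusion

We have characterized the tradeoff between rate and convergence for deterministic single-worker methods that compute gradients at public points. The result shows that the private trajectory in [1] cannot be replaced by better coding or by more memory, and it gives the exact cost of doing without it.

Two questions remain. Our hard function depends on the algorithm's trajectory, so the converse does not cover the expected error of algorithms with shared randomness. Also, we hold $R$ fixed as $n$ grows, and the correction term in (2) is located only between $-O(n^{-1/3})$ and $O(\log n/n)$.

## Appendix A. Convergence Analysis of PP-TM

Translating $f$, $y_0$ and $z_0$ together leaves $g_t,w_t,u_t,q_t$ unchanged. In this appendix we therefore take $x_f^*=0$ and $y_0=z_0$ with $\|z_0\|\le D$.

The function $\tilde f(x)=(f(x)-f(0))/\mu-\frac12\|x\|^2$ is convex and $(\kappa-1)$-smooth, and its value and gradient vanish at $0$. Define
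$$v_t=-\nabla\tilde f(z_t)=y_t+\Gamma g_t,\qquad p_t=\frac{(\kappa-1)z_t+v_t}{\kappa},\qquad\psi_t=\frac{\kappa-1}{\kappa}\tilde f(z_t)-\frac{\|v_t\|^2}{2\kappa}.$$
By [18, Th. 2.1.5],
$$\tilde f(x)\ge\tilde f(x')+\langle\nabla\tilde f(x'),x-x'\rangle+\frac{\|\nabla\tilde f(x)-\nabla\tilde f(x')\|^2}{2(\kappa-1)}.$$
Taking $(x,x')$ to be $(z_t,0)$, $(0,z_{t+1})$ and $(z_t,z_{t+1})$ gives, in turn,
$$\psi_t\ge0,\qquad\psi_{t+1}\le-\langle v_{t+1},p_{t+1}\rangle,\qquad\psi_{t+1}\le\psi_t-\langle v_{t+1},p_{t+1}-p_t\rangle.$$
Combining the last two with weights $1-\sigma^2$ and $\sigma^2$ yields
$$\psi_{t+1}-\sigma^2\psi_t\le-\langle v_{t+1},p_{t+1}-\sigma^2p_t\rangle.\tag{16}$$
This is the weighted off-by-one inequality of Lessard, Recht and Packard [19], which also underlies [14].

Set
$$\alpha=\frac{1+s}2,\qquad\Lambda=\frac{s(2+s+d)}d,\qquad\nu=2\alpha(1-\alpha)+\Lambda\beta(1-\beta)>0.$$
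With $\xi_t=y_t+g_t+\alpha w_t$, the potential is
$$V_t\triangleq2\psi_t+2\|\xi_t\|^2+\Lambda d^2\|u_t\|^2+\nu\|w_t\|^2.\tag{17}$$

**Lemma A.1 (PP-TM potential).** *Inequality (13) holds for any choice of the vectors $q_t$ in Line 4.*

*Proof.* Drop the index $t$, and mark index $t+1$ by a prime. Put $a=\sigma w$ and $c=w'/\sigma$. Line 2 becomes
$$\sigma(g-q)=dg'+c-a.$$
Lines 5 and 6 give $p'-\sigma^2p=(1-\sigma^2)y'+(1-s)\big(g'-\sigma^2(g-q)\big)$. Therefore
$$\begin{aligned}
p'-\sigma^2p&=(1-\sigma^2)y'+(1-s)\big[(1-\sigma d)g'-\sigma(c-a)\big], & v'&=y'+\Gamma g',\\
\sigma\xi&=\sigma y'+dg'+c-(1-\alpha)a, & \xi'&=y'+g'+\alpha\sigma c,\\
\sigma(u-q)&=dg'+c-(1-\beta)a, & u'&=g'+\beta\sigma c.
\end{aligned}$$
By (16), the left side of (13) minus its right side is at most
$$Q=-2\langle v',p'-\sigma^2p\rangle+2\|\xi'\|^2-2\|\sigma\xi\|^2+\Lambda d^2\|u'\|^2-\Lambda\|\sigma(u-q)\|^2+\nu\sigma^2\|c\|^2-\nu\|a\|^2.$$

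We expand $Q$ as a quadratic form in $y',g',c,a$. Besides (5) and (6), we use
$$\Gamma(1-\sigma^2)=(1+s)(1-\sigma d),\qquad\Lambda d\beta=s(1+s),\qquad\Lambda d(1-\beta)=s(1+d).$$
Every term that involves $y'$ or $g'$ cancels:

| Term | Coefficient |
|---|---|
| $\langle y',y'\rangle$ | $-2(1-\sigma^2)+2-2\sigma^2=0$ |
| $2\langle y',g'\rangle$ | $-(1-s)(1-\sigma d)-(1+s)(1-\sigma d)+2-2\sigma d=0$ |
| $2\langle y',c\rangle$ | $(1-s)\sigma+2\alpha\sigma-2\sigma=0$ |
| $2\langle y',a\rangle$ | $-(1-s)\sigma+2(1-\alpha)\sigma=0$ |
| $\langle g',g'\rangle$ | $-2(1+sd)(1-\sigma d)+2-2d^2=0$ |
| $2\langle g',c\rangle$ | $(s+d)+(1+s)(1+sd)\sigma-2d-s(2+s+d)=0$ |
| $2\langle g',a\rangle$ | $-(s+d)+d(1-s)+s(1+d)=0$ |

Let $J=(s+d)/d$. The coefficient of $2\langle c,a\rangle$ is $2(1-\alpha)+\Lambda(1-\beta)=J$. The coefficient of $\|a\|^2$ is $-2(1-\alpha)^2-\Lambda(1-\beta)^2-\nu=-J$. Since $\sigma,d\le1$, the coefficient of $\|c\|^2$ is
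$$\sigma^2(2\alpha^2+\Lambda d^2\beta^2+\nu)-2-\Lambda\ \le\ 2\alpha+\Lambda\beta-2-\Lambda=-J.$$
Hence $Q\le-J\|c-a\|^2\le0$. ∎

*Proof of Theorem III.1.* We have $w_0=0$ and $\|u_0\|=\|g_0\|\le\kappa D/\Gamma\le\sqrt\kappa D$. Also $2\psi_0\le\kappa D^2$ and $\|\xi_0\|\le2\sqrt\kappa D$. So
$$V_0\le(9+\Lambda d^2)\kappa D^2=\Lambda d^2r_0^2.$$
Suppose that $V_t\le\Lambda d^2r_t^2$. Then $\|u_t\|\le r_t$ by (17), so (8) applies. Lemma A.1 gives
$$V_{t+1}\le\sigma^2(1+3/n)\Lambda d^2r_t^2=\Lambda d^2r_{t+1}^2.$$
By induction, this bound holds for all $t$.

Since $y_t=\xi_t-u_t-(\alpha-\beta)w_t$, (17) gives $\|y_t\|\le C_1D\bar\sigma^t$. Lines 5 and 6 give
$$z_{t+1}=\sigma^2z_t+(1-\sigma^2+\gamma)y_{t+1}-\gamma y_t,$$
so $\|z_{t+1}\|\le\sigma^2\|z_t\|+C_2D\bar\sigma^t$. Here $C_1$ and $C_2$ can be chosen to depend only on $(\kappa,d)$, and continuously so. As $\bar\sigma\ge\sigma>\sigma^2$, summing the recursion proves (12) with $C=1+C_2/(\sigma-\sigma^2)$. The last claim follows from (9) and the smoothness of (3). ∎

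*Proof of Theorem V.1(a).* Lines 5 and 6 give the span property. Taking expectations in (13) and using (15) gives $\mathbb EV_t\le\sigma^{2t}V_0$. Now repeat the preceding paragraph with $\sigma$ in place of $\bar\sigma$ and the norm $(\mathbb E\|\cdot\|^2)^{1/2}$. ∎

## Appendix B. Converses

In Subsections A to C, let $d=2^{-R_{n,T}}$, and let $s$ and $\sigma$ be given by (4) and (5). We write $z_T$ for the estimate $\hat x_T$. We may assume that the algorithm is defined on all sequences of oracle answers, by extending it arbitrarily. We use only the following property.

> **(P)** Each $z_t$, $0\le t\le T$, is a function of the answers given at $z_0,\ldots,z_{t-1}$. There is a fixed family of at most $2^{nRT}$ subspaces of dimension $T+1$ such that, whatever the answers, one of them contains $z_0,\ldots,z_T$.

Every algorithm in $\mathcal A_{\rm pub}$ has this property, because $m_0,\ldots,m_{T-1}$ determine $z_0,\ldots,z_T$.

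### A. The hidden direction

**Lemma B.1.** *There is a vector $b$ with $\|b\|\le1$ whose distance from every subspace in (P) exceeds $d^T$.*

*Proof.* Fix one of the subspaces, and write $x=x_\parallel+x_\perp$ accordingly. The points of the unit ball with $\|x_\perp\|\le d^T$ lie in the ellipsoid $\|x_\parallel\|^2+d^{-2T}\|x_\perp\|^2\le2$. Relative to the unit ball, this ellipsoid has volume
$$2^{n/2}d^{T(n-T-1)}=2^{-nRT-n/2}.$$
So $2^{nRT}$ such ellipsoids cannot cover the ball. ∎

### B. The progress made in one iteration

Put
$$\lambda=\frac{s}{1-s},\qquad\theta=\frac\lambda\kappa=\frac s\Gamma<s.$$
For $\delta\in(0,1]$, let $S=S(\delta)$ be the positive root of
$$S^2+\theta(1+S\delta)=s,\tag{18}$$
and let
$$\Sigma(\delta)=\frac{S+\delta}{1+S\delta}.$$
Since $S^2<s<1$, we have $\delta\le\Sigma(\delta)\le1$. By (4), $S(d)=s$, and so $\Sigma(d)=\sigma$. The identities (6) hold with $(S,\delta,\Sigma)$ in place of $(s,d,\sigma)$.

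**Lemma B.2.** *If $d_1,\ldots,d_T\in(0,1]$ and $\prod_td_t\ge d^T$, then $\prod_t\Sigma(d_t)\ge\sigma^T$.*

*Proof.* By Jensen's inequality, it suffices to show that $\ln\Sigma$ is nondecreasing and convex in $\ln\delta$.

Let $\tau=S\delta$ and $\omega=(s-\theta)/(1-\theta)\in(0,1)$. By (18), $S^2=s-\theta-\theta\tau$. Hence $0<\tau\le S\le\sqrt\omega$, and
$$\delta=\frac{\tau}{\sqrt{s-\theta-\theta\tau}},\qquad\frac\Sigma\delta=\frac{(1-\theta)(\omega+\tau)}{\tau(1+\tau)}.$$
So $\delta$ increases with $\tau$, and logarithmic differentiation gives
$$\frac{\mathrm d\ln\Sigma}{\mathrm d\ln\delta}=1-\frac{H(\tau)}{K(\tau)},\qquad H(\tau)=\frac\omega{\omega+\tau}+\frac\tau{1+\tau},\qquad K(\tau)=1+\frac{\theta\tau}{2(s-\theta-\theta\tau)}.$$
The function $K$ is increasing and at least $1$. The function $H$ is positive, and $H(0)=1$. The inequality $H'(\tau)\le0$ is equivalent to $\omega+\tau\le\sqrt\omega(1+\tau)$, which holds because $\tau\le\sqrt\omega$. Therefore $1-H/K$ is nonnegative and nondecreasing. ∎

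### C. Proof of Theorem IV.1

We use a resisting oracle [20]. The functions in (22) below have the form used by Drori and Taylor [15]. Their construction uses orthogonal directions. Ours uses the successive projections of $b$, which are correlated to a degree that the algorithm chooses.

**The vectors.** Fix $b$ from Lemma B.1. Once $z_0,\ldots,z_t$ are known, let $\mathcal P_t$ be their span, and let $\Pi_t$ be the orthogonal projection onto $\mathcal P_t^\perp$. Every partial run can be completed, so (P) gives $\|\Pi_tb\|>d^T$. Define
$$b_t=\frac{\Pi_tb}{\|\Pi_tb\|}\quad(t\ge0),\qquad d_t=\frac{\|\Pi_tb\|}{\|\Pi_{t-1}b\|}\in(0,1]\quad(t\ge1).$$
Then $\prod_{t=1}^Td_t\ge\|\Pi_Tb\|>d^T$. For $i\le t$,
$$\Pi_tb_i=d_{i+1}\cdots d_t\,b_t,\qquad\langle b_i,b_t\rangle=d_{i+1}\cdots d_t.\tag{19}$$
Let $e_t=b_t-d_tb_{t-1}$. By (19), $e_t$ is orthogonal to $b_0,\ldots,b_{t-1}$. Moreover $\|e_t\|^2=1-d_t^2$ and $\Pi_te_t=(1-d_t^2)b_t$.

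Write $s_t=S(d_t)$ and $\sigma_t=\Sigma(d_t)$. Starting from $h_0=D\sqrt{1-s}$ and $x_0=h_0b_0$, define
$$h_t=\sigma_th_{t-1},\qquad x_t=x_{t-1}+\frac{s_t}{1+s_td_t}\,h_{t-1}e_t\qquad(1\le t\le T).\tag{20}$$
Finally, let
$$v_t=x_t+\lambda h_tb_t\quad(0\le t\le T),\qquad v_{T+1}=x_T,\qquad\Delta_t=v_{t+1}-v_t.$$
For $t\le T$, the vector $v_t$ depends only on $b$ and $z_0,\ldots,z_t$.

**Lemma B.3 (Geometry of the construction).** *For $0\le i\le t\le T$:*

*(i) $\Delta_t\perp\mathcal P_t$;*

*(ii) $\langle\Delta_t,v_i-v_t\rangle\ge0$;*

*(iii) $\langle\Delta_t,\kappa x_T-v_t\rangle\le0$;*

*(iv) $\|x_T\|\le D$ and $\operatorname{dist}(x_T,\mathcal P_T)=h_T$.*

*Proof.* We first show that
$$\Pi_tx_t=h_tb_t,\qquad\langle x_T,b_t\rangle=h_t.\tag{21}$$
The first identity holds at $t=0$. If it holds at $t-1$, then (19), (20) and (6) give
$$\Pi_tx_t=h_{t-1}\Big(d_t+\frac{s_t(1-d_t^2)}{1+s_td_t}\Big)b_t=h_tb_t.$$
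The second identity follows because $x_T-x_t$ is a combination of $e_{t+1},\ldots,e_T$, all of which are orthogonal to $b_t$.

(i) For $t<T$, abbreviate $(S,\delta,\Sigma)=(s_{t+1},d_{t+1},\sigma_{t+1})$. Then
$$\Delta_t=h_t\Big[\frac{S}{1+S\delta}(b_{t+1}-\delta b_t)+\lambda(\Sigma b_{t+1}-b_t)\Big],\qquad\Delta_T=-\lambda h_Tb_T.$$
Both $b_t$ and $b_{t+1}$ are orthogonal to $\mathcal P_t$.

(ii) For $t<T$ we have $\langle\Delta_t,b_t\rangle=-\lambda h_t(1-\Sigma\delta)\le0$, and also $\langle\Delta_T,b_T\rangle\le0$. By (19) and (21),
$$\Pi_t(v_i-v_t)=(1+\lambda)(h_id_{i+1}\cdots d_t-h_t)\,b_t.$$
The scalar on the right is nonpositive because $\sigma_j\ge d_j$ for all $j$. Together with (i), this proves (ii).

(iii) For $t<T$, let $M=h_t^2(1-\delta^2)/(1+S\delta)^2$. By (21) and (6),
$$\langle\Delta_t,x_T\rangle=M\big[S^2-\lambda(1-S^2)\big]=\frac{M(S^2-s)}{1-s},$$
$$\langle\Delta_t,v_t\rangle=-\lambda(1+\lambda)h_t^2(1-\Sigma\delta)=-\frac{M\lambda(1+S\delta)}{1-s}.$$
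By (18), $\kappa(S^2-s)=-\lambda(1+S\delta)$, so (iii) holds with equality. For $t=T$, the inner product in (iii) equals $-\lambda h_T^2(\Gamma-1)/(1-s)\le0$.

(iv) The vectors $b_0,e_1,\ldots,e_T$ are mutually orthogonal. By (6) and $s_t^2\le s$,
$$\|x_T\|^2=h_0^2+\sum_{t=1}^T\frac{s_t^2}{1-s_t^2}(1-\sigma_t^2)h_{t-1}^2\le h_0^2+\lambda\sum_{t=1}^T(h_{t-1}^2-h_t^2)\le(1+\lambda)h_0^2=D^2.$$
The distance is given by (21). ∎

**The functions.** Define offsets by
$$\phi_0=\frac{\|v_0\|^2}{2(\kappa-1)},\qquad\phi_{t+1}=\phi_t+\frac{\langle v_t,\Delta_t\rangle}{\kappa-1}.$$
For a probability vector $\pi$, write $v(\pi)=\sum_i\pi_iv_i$. For $0\le t\le T+1$, let
$$f_t(x)=\frac\mu2\|x\|^2-\mu\min_{\pi}\Big\{\langle v(\pi),x\rangle+\frac{\|v(\pi)\|^2}{2(\kappa-1)}-\sum_i\pi_i\phi_i\Big\},\tag{22}$$
where $\pi$ ranges over probability vectors on $\{0,\ldots,t\}$.

The function $f_t-\frac\mu2\|\cdot\|^2$ is a maximum of affine functions, so it is convex. Also
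$$\frac L2\|x\|^2-f_t(x)=\mu\min_\pi\Big\{\frac{\|(\kappa-1)x+v(\pi)\|^2}{2(\kappa-1)}-\sum_i\pi_i\phi_i\Big\}$$
is convex, being a partial minimum of a jointly convex function. Thus $f_t$ is $L$-smooth and $\mu$-strongly convex. Its gradient is $\nabla f_t(x)=\mu(x-v(\pi))$ for any minimizing $\pi$.

The expression in braces in (22) is convex in $\pi$, with partial derivatives
$$\ell_j=\Big\langle v_j,\ x+\frac{v(\pi)}{\kappa-1}\Big\rangle-\phi_j.$$
A vector $\pi$ is optimal if and only if it is supported on indices at which $\ell_j$ is smallest. By the choice of offsets,
$$\ell_{j+1}-\ell_j=\langle\Delta_j,x\rangle+\frac{\langle\Delta_j,v(\pi)-v_j\rangle}{\kappa-1}.\tag{23}$$

**The oracle.** At iteration $t<T$, answer with $f_t(z_t)$ and $\nabla f_t(z_t)$. This is well defined, because $f_t$ depends only on $b$ and $z_0,\ldots,z_t$. After the algorithm outputs $z_T$, set $f=f_{T+1}$.

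*The answers are those of $f$.* Let $x\in\mathcal P_t$, and let $\pi$ be optimal for $f_t(x)$. For $j\ge t$, the first term in (23) vanishes by Lemma B.3(i), and the second is nonnegative by Lemma B.3(ii). So $\ell_j\ge\ell_t$ for all $j>t$, and $\pi$ is also optimal for $f(x)$. Hence $f$ and $f_t$ have the same values and gradients on $\mathcal P_t$. In particular, they agree at $z_t$, and $f(0)=f_0(0)=0$.

*The minimizer of $f$ is $x_T$.* Take $x=x_T$, and let $\pi$ be the unit mass at $T+1$, so that $v(\pi)=x_T$. Then (23) equals $\langle\Delta_j,\kappa x_T-v_j\rangle/(\kappa-1)$, which is nonpositive by Lemma B.3(iii). So $\ell_{T+1}$ is smallest, $\pi$ is optimal, and $\nabla f(x_T)=0$.

By Lemma B.3(iv), $f\in\mathcal F_n$. By Lemma B.2,
$$\operatorname{dist}(x_f^*,\mathcal P_T)=h_0\prod_{t=1}^T\Sigma(d_t)\ge D\sqrt{1-s}\,\sigma^T.$$
Since $1-s\ge\kappa^{-1/2}$ by (4), this proves (14). ∎

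### D. Proof of Theorem IV.2

Fix $0<\epsilon<(L-\mu)/2$, and put
$$\mu'=\mu+\epsilon,\qquad L'=L-\epsilon,\qquad\kappa'=L'/\mu',\qquad N=24L/\epsilon,\qquad\zeta=e^{-N}.$$
Let $\mathcal G$ be the class of all $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^n$. Define $\mathcal G'$ in the same way with $L'$ and $\mu'$.

We join functions with a standard logarithmic cutoff. Let $\chi(\tau)$ equal $0$ for $\tau\le0$, $3\tau^2-2\tau^3$ on $[0,1]$, and $1$ for $\tau\ge1$. Put
$$\chi_r(x)=\chi\big(N^{-1}\ln(r/\|x\|)\big),\qquad\chi_r(0)=1.$$
Then $\chi_r(x)=1$ for $\|x\|\le\zeta r$, and $\chi_r(x)=0$ for $\|x\|\ge r$.

**Lemma B.4 (Inserting an instance).** *Let $F\in\mathcal G$ satisfy $F(0)=0$ and $\nabla F(0)=0$, and suppose that $F$ agrees with a member of $\mathcal G'$ on $\{\|x\|\le r\}$. Let $f\in\mathcal G'$ satisfy $f(0)=0$ and $\|x_f^*\|\le\zeta r$. Then $G=F+\chi_r(f-F)$ belongs to $\mathcal G$, and $|G-F|\le2Lr^2$ everywhere.*

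*Proof.* Let $\varphi=f-F$. Then $\varphi(0)=0$ and $\|\nabla\varphi(x)\|\le L(2\|x\|+\zeta r)$. Hence $|\varphi(x)|\le L(\|x\|^2+\zeta r\|x\|)$, which gives the bound on $|G-F|$.

On the annulus $\zeta r<\|x\|<r$, using $|\chi'|\le3/2$, $|\chi''|\le6$ and $N\ge1$, we have
$$|\varphi|\le2L\|x\|^2,\qquad\|\nabla\varphi\|\le3L\|x\|,\qquad\|\nabla\chi_r\|\le\frac{3}{2N\|x\|},\qquad\|\nabla^2\chi_r\|\le\frac{15}{2N\|x\|^2}.$$
The gradient of $G$ is locally Lipschitz, and almost everywhere
$$\nabla^2G=(1-\chi_r)\nabla^2F+\chi_r\nabla^2f+\nabla\chi_r\nabla\varphi^\top+\nabla\varphi\nabla\chi_r^\top+\varphi\nabla^2\chi_r.$$
On the annulus, the sum of the first two terms has spectrum in $[\mu',L']$. The remaining terms have total norm at most $(9+15)L/N=\epsilon$. Off the annulus, $G$ equals $F$ or $f$. So $\mu I\preceq\nabla^2G\preceq LI$ almost everywhere, and $G\in\mathcal G$. ∎

Fix $\mathrm A\in\mathcal A_{\rm pub}$ and a block length $1\le T\le n-2$. Let
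$$\sigma'=\sigma_\star(\kappa',2^{-R_{n,T}}),\qquad D_j=D\Big(\tfrac14\zeta\kappa^{-1/4}\sigma'^{\,T}\Big)^j.$$
We construct functions $F_j\in\mathcal G$ with minimizers $x^{(j)}$ that have two properties. Here $\mathcal B_j$ denotes the closed ball of radius $D_j$ around $x^{(j)}$.

(a) On $\mathcal B_j$, the function $F_j$ agrees with a member of $\mathcal G'$.

(b) If $j\ge1$ and $\mathrm A$ is run on $F_j$, then $z_0,\ldots,z_{jT-1}$ and $\hat x_{jT}$ are all at distance at least $2D_j$ from $x^{(j)}$.

*Base case.* Take $F_0=\frac{\mu'}2\|\cdot\|^2$ and $x^{(0)}=0$.

*Inductive step.* For this step, shift coordinates and values so that $x^{(j)}=0$ and $F_j(0)=0$. For $f\in\mathcal G'$ with $f(0)=0$ and $\|x_f^*\|\le\zeta D_j/2$, let
$$G[f]=F_j+\chi_{D_j}(f-F_j).$$
By (a) and Lemma B.4, $G[f]\in\mathcal G$. It agrees with $F_j$ outside $\mathcal B_j$. So by (b), the first $jT$ iterations of $\mathrm A$ on $G[f]$ are the same as on $F_j$.

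The value and gradient of $G[f]$ at a point $z$ are fixed functions of $z$, $f(z)$ and $\nabla f(z)$. The next $T$ iterations of $\mathrm A$ therefore form a public-point algorithm acting on $f$. Apply Theorem IV.1 to this algorithm, with parameters $L'$, $\mu'$ and radius $\zeta D_j/2$. Since $\kappa'\le\kappa$, we obtain an $f$ whose minimizer is at distance at least
$$\kappa^{-1/4}\sigma'^{\,T}\zeta D_j/2=2D_{j+1}$$
from $z_{jT},\ldots,z_{(j+1)T-1}$ and from $\hat x_{(j+1)T}$.

Set $F_{j+1}=G[f]$ and $x^{(j+1)}=x_f^*$. The ball $\mathcal B_{j+1}$ lies in $\{\|x\|\le\zeta D_j\}$, where $F_{j+1}=f$. So $x^{(j+1)}$ minimizes $F_{j+1}$, and (a) holds. The earlier points $z_0,\ldots,z_{jT-1}$ are at distance at least $2D_j-\zeta D_j/2\ge2D_{j+1}$ from $x^{(j+1)}$, so (b) holds too.

*The limit.* The balls $\mathcal B_j$ are nested and shrink to a point $x^\infty$ with $\|x^\infty\|\le D$. By Lemma B.4, $|F_{j+1}-F_j|\le2LD_j^2$. So $F_j$ converges uniformly to a function $F\in\mathcal G$, whose minimizer is $x^\infty$. Thus $F\in\mathcal F_n$.

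Since $F=F_j$ outside $\mathcal B_j$, property (b) shows that $\mathrm A$ makes the same first $jT$ iterations on $F$ as on $F_j$. Hence $\|\hat x_{jT}-x^\infty\|\ge D_j$ for all $j\ge1$. As $\mathrm A$ was arbitrary,
$$\sigma_{\rm pub}(n,R)\ \ge\ \sigma_\star(\kappa',2^{-R_{n,T}})\,\Big(\tfrac14\kappa^{-1/4}e^{-24L/\epsilon}\Big)^{1/T}.$$
For large $n$, take $\epsilon=Ln^{-1/3}$ and $T=\lceil n^{2/3}\rceil$. Then $\kappa'=\kappa-O(n^{-1/3})$ and $R_{n,T}=R+O(n^{-1/3})$, and the last factor is $1-O(n^{-1/3})$. The theorem follows because (3) is smooth in $\kappa$ and $d$. ∎
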